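# Exact Robust Policy Gradients under Wasserstein Uncertainty, without Compactness or Stability Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon Markov decision processes in which an adversary picks each transition law from a $q$-Wasserstein ball. Existing policy gradient theorems for this problem on continuous spaces assume compactness and a stability condition on the adversary's response. We remove both assumptions. For Borel models on closed subsets of Euclidean space, with rewards of growth order $q$ and uniformly differentiable policies, we prove that the robust value has all one-sided directional derivatives at every parameter, and we give exact primal and dual formulas for them. Worst-case laws need not be unique, and need not exist. In continuous models, the known envelope formula follows whenever the state space is compact or the growth order is below $q$. At order $q$ that formula is false, and the downstream value and its derivative no longer determine the answer. Our formulas contain the missing term, which prices the transport budget that escapes to infinity. We also characterize when a vector-valued gradient exists, and we treat linear–quadratic control with affine Gaussian policies.

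## 1 Introduction

A policy trained on one transition model is usually run on another. Robust reinforcement learning guards against this by maximizing the return under the least favorable model in an ambiguity set. To do so with a parametrized policy, one has to differentiate nested minimization problems whose solutions may jump when the state or the parameter moves.

Two bodies of work are relevant. For robust MDPs, dynamic programming goes back to Iyengar (2005) and Nilim and El Ghaoui (2005), and Neufeld et al. (2023) treat continuous spaces. Policy gradients for finite models appear in Wang and Zou (2022), Wang et al. (2023) and Kumar et al. (2023), and for coherent risk measures in Tamar et al. (2015).

In distributionally robust optimization, general Wasserstein duality is due to Blanchet and Murthy (2019) and Gao and Kleywegt (2023). The latter relate the existence of a worst-case law to the growth rate of the loss; see also Yue et al. (2022). The escape of transport budget to infinity is already visible in Mohajerin Esfahani and Kuhn (2018). Bartl et al. (2021) and Le (2025) study parameter derivatives of static problems with smooth losses. Such results cannot simply be iterated, because a robust value function is not smooth.

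Our starting point is Anonymous (2027), cited below as [RAC]. Its main result, Theorem 3.5, expresses the right derivative of the robust state–action value $G_t^\theta$ through the set $\mathcal P_t^\star$ of worst-case laws:

$$D_\theta^+G_t^\theta(x,a)[r]=\min_{\mathbb P\in\mathcal P_t^\star(x,a,\theta)}\int D_\theta^+V_{t+1}^\theta(y)[r]\,\mathbb P(dy).\tag{1}$$

It assumes compact spaces, continuous data, bounded scores, and lower hemicontinuity of $(x,a)\rightrightarrows\mathcal P_t^\star(x,a,\theta)$. The last hypothesis is listed there as unverified for general continuous models, and it can fail at every parameter (Section 4.1). The dual expression in [RAC] is only a bound. Hafsi et al. (2026) give closely related formulas on compact spaces under stability conditions, and suggest that their analysis may extend to growth orders below $q$.

Table 1: Directional policy gradient theorems for Wasserstein robust MDPs.

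| Work | Spaces | Data | Stability condition | Dual formula |
|---|---|---|---|---|
| [RAC] | compact | continuous | needed beyond finite spaces | a bound, exact for unique transport |
| Hafsi et al. (2026) | compact | continuous | needed beyond finite spaces | under a stability condition |
| This paper | closed | Borel, growth order $q$ | none | exact |

**Contributions.**

- **Policy gradient representation.** We give exact primal and dual formulas that assume nothing about worst-case laws (Theorem 3.3). The proof replaces uniform convergence of difference quotients, which is false in general, by a uniform concave expansion (Proposition 3.2).
- **Range of the envelope formula.** Formula (1) holds in the setting of [RAC] without lower hemicontinuity, and on unbounded spaces below growth order $q$ (Corollary 3.4). It also holds for general compact ambiguity sets (Theorem 3.5). At order $q$ it can fail even when all worst-case laws are unique (Proposition 4.1).
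- **Vector gradients.** The objective is differentiable off countably many Lipschitz hypersurfaces. Where (1) holds, we give a necessary and sufficient condition for differentiability (Theorem 3.6).
- **Linear–quadratic control.** With affine Gaussian policies and a noise density, the $W_2$-robust objective is differentiable everywhere (Proposition 4.2).

## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ and $A\subset\mathbb R^m$ be nonempty and closed, and let $\Theta\subset\mathbb R^{d_\theta}$ be open. Fix $q\in[1,\infty)$, $\varepsilon>0$ and $\mathcal T=\{0,\dots,T-1\}$. For a closed Euclidean set $E$, let $\mathcal B_q(E)$ be the Banach space of Borel functions with

$$\|\varphi\|:=\sup_{z\in E}\frac{|\varphi(z)|}{1+|z|^q}<\infty,$$

and let $\mathcal C_q(E)$ be its closed subspace of continuous functions. The laws on $\mathcal X$ with finite $q$-th moment form a Polish space under $W_q$. Constants $C$ may depend on $\theta$ and change from line to line.

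**Assumption 2.1. (Rewards and reference kernels).**

1. We have $g\in\mathcal B_q(\mathcal X)$ and $f_t\in\mathcal B_q(\mathcal X\times A\times\mathcal X)$, and $f_t$ is continuous in its last argument.
2. The reference kernels $\mathbb P_t^0$ are Borel, and $\int|y|^q\,\mathbb P_t^0(x,a,dy)\le C(1+|x|^q+|a|^q)$.

We call the model *continuous* if, in addition, $g$ is continuous, $(x,a)\mapsto f_t(x,a,\cdot)\in\mathcal C_q(\mathcal X)$ is continuous, and $(x,a)\mapsto\mathbb P_t^0(x,a)$ is $W_q$-continuous.

The ambiguity sets are $\mathcal P_t(x,a)=\{\mathbb P:W_q(\mathbb P,\mathbb P_t^0(x,a))\le\varepsilon\}$. By the triangle inequality,

$$\sup_{\mathbb P\in\mathcal P_t(x,a)}\int|y|^q\,\mathbb P(dy)\le C(1+|x|^q+|a|^q).\tag{2}$$

Policies are Borel kernels $\pi_t^\theta(x,da)$. We view them as operators, $\pi_t^\theta\varphi(x)=\int\varphi(x,a)\,\pi_t^\theta(x,da)$.

**Assumption 2.2. (Policies).** At least one of the following holds.

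- **(B)** For all $t$ and $\varphi\in\mathcal B_q(\mathcal X\times A)$, the map $\theta\mapsto\pi_t^\theta\varphi$ is Fréchet differentiable from $\Theta$ to $\mathcal B_q(\mathcal X)$.
- **(C)** The model is continuous, and the same statement holds with $\mathcal C_q$ in place of $\mathcal B_q$.

We denote the derivative by $(\nabla\pi_t^\theta)\varphi$. For policies with smooth densities it is the usual expression $\int\varphi\,\nabla_\theta\log\pi_t^\theta\,d\pi_t^\theta$.

**Remark 2.3.** The standing assumptions of [RAC] imply Assumption 2.1 and (C), with $\Theta$ the open neighborhood on which its policies are differentiable. Indeed, on compact spaces weak continuity is $W_q$-continuity, and a gradient that is jointly continuous in $(\theta,x)$ is a Fréchet derivative in the uniform norm.

Unbounded scores are also allowed. Take $A=\mathbb R^m$ and

$$\pi_t^\theta(x)=\mathcal N\big(\alpha_t(x)+N_t(\theta,\chi(x)),\ \tau_t(\theta)^2I\big).$$

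Here $\alpha_t$ is Borel with linear growth, $\chi$ is a bounded Borel feature map, and $N_t$ and $\tau_t>0$ are $C^1$. A Gaussian density is a $C^1$ function of its parameters with values in $L^1((1+|z|^q)dz)$, and $|\varphi(x,\alpha_t(x)+z)|\le C\|\varphi\|(1+|x|^q)(1+|z|^q)$. Hence (B) holds. So does (C) if the model, $\alpha_t$ and $\chi$ are continuous.

A *selector* is a family $\sigma=(\sigma_t)$ of universally measurable kernels with $\sigma_t(x,a)\in\mathcal P_t(x,a)$. The robust value and the one-step operator are

$$V_t^\theta(x)=\inf_\sigma\mathbb E_{t,x}^{\pi^\theta,\sigma}\Big[\sum_{l=t}^{T-1}f_l(X_l,a_l,X_{l+1})+g(X_T)\Big],\qquad \mathcal G_tV(x,a)=\inf_{\mathbb P\in\mathcal P_t(x,a)}\int\big(f_t(x,a,\cdot)+V\big)\,d\mathbb P.$$

For an initial law $\mu_0$ with finite $q$-th moment, put $J(\theta)=\int V_0^\theta\,d\mu_0$. Assumptions 2.1 and 2.2 are in force unless stated otherwise. We need the following version of the standard dynamic programming principle.

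**Theorem 2.4. (Robust dynamic programming).** *The operator $\mathcal G_t:\mathcal B_q(\mathcal X)\to\mathcal B_q(\mathcal X\times A)$ is monotone, pointwise concave and Lipschitz. In a continuous model it preserves continuity. Moreover,*

$$V_T^\theta=g,\qquad G_t^\theta:=\mathcal G_tV_{t+1}^\theta,\qquad V_t^\theta=\pi_t^\theta G_t^\theta.\tag{3}$$

The proof is in Appendix B.2.

## 3 Robust policy gradients

### 3.1 Wasserstein ambiguity sets

Fix $H\in\mathcal B_q(\mathcal X)$ and a law $\mu$ with finite $q$-th moment. Write $c(z,y)=|z-y|^q$, $\rho=\varepsilon^q$, and

$$\mathsf G(H)=\inf\Big\{\int H\,d\mathbb P:W_q(\mathbb P,\mu)\le\varepsilon\Big\}.$$

This infimum can fail to be attained because of jumps of $H$ or because of its behavior at infinity. To account for both, let $\underline H$ be the largest lower semicontinuous (lsc) minorant of $H$ on $\mathcal X$, and define the *tail rate*

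$$\ell(H)=\limsup_{y\in\mathcal X,\ |y|\to\infty}\frac{\max(-H(y),0)}{|y|^q},$$

with $\ell(H)=0$ if $\mathcal X$ is bounded.

Let $\Gamma$ be the set of laws $\gamma(dz,dy)$ on $\mathcal X^2$ whose first marginal is $\mu$ and whose *unspent budget* $s(\gamma):=\rho-\int c\,d\gamma$ is nonnegative. For $\gamma\in\Gamma$ and $\lambda\ge0$, put

$$\Phi(H,\gamma)=\int\underline H(y)\,d\gamma-\ell(H)s(\gamma),\qquad F(H,\lambda)=\int\inf_{y\in\mathcal X}\{\underline H(y)+\lambda c(z,y)\}\,\mu(dz)-\lambda\rho.\tag{4}$$

Set $F(H,\lambda)=-\infty$ for $\lambda<0$.

**Proposition 3.1. (Duality and relaxation).** *The set $\Gamma$ is weakly compact, and $\Phi(H,\cdot)$ is lsc on it. The value $F(H,\lambda)$ is finite for $\lambda>\ell(H)$ and equals $-\infty$ for $\lambda<\ell(H)$. Furthermore,*

$$\mathsf G(H)=\min_{\gamma\in\Gamma}\Phi(H,\gamma)=\max_\lambda F(H,\lambda).$$

*For any maximizer $\lambda^\star$, let $Y^\star(z)=\operatorname{argmin}_y\{\underline H(y)+\lambda^\star c(z,y)\}$. The set of minimizers of $\Phi(H,\cdot)$ is*

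$$\Gamma^\star=\big\{\gamma\in\Gamma:\ y\in Y^\star(z)\ \gamma\text{-a.e.},\ \ (\lambda^\star-\ell(H))\,s(\gamma)=0\big\}.\tag{5}$$

This recasts the duality theory of Gao and Kleywegt (2023) as a problem that always has a solution. Appendix B.1 proves it in the form we need.

### 3.2 Policy gradient representation

Fix $\theta$ and let $b_t=(\nabla\pi_t^\theta)G_t^\theta$ be the score-function term. We compare a change of policy with a change of rewards under the current policy. For $v\in\mathbb R^{d_\theta}$, define

$$\widehat V_T^v=g,\qquad\widehat V_t^v=\langle b_t,v\rangle+\pi_t^\theta\,\mathcal G_t\widehat V_{t+1}^v.\tag{6}$$

**Proposition 3.2. (Uniform concave expansion).** *For all $t$ and $x$, the map $v\mapsto\widehat V_t^v(x)$ is concave. Moreover,*

$$\|\widehat V_t^v-V_t^\theta\|\le C|v|\ \text{ for all }v,\qquad\|V_t^{\theta+v}-\widehat V_t^v\|=o(|v|)\ \text{ as }v\to0.\tag{7}$$

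The proof is in Appendix B.3. Difference quotients of concave functions are monotone, and this monotonicity takes the place of a stability condition.

Write $D_\theta^+\phi^\theta[r]=\lim_{h\downarrow0}(\phi^{\theta+hr}-\phi^\theta)/h$. Left derivatives are given by $D_\theta^-\phi^\theta[r]=-D_\theta^+\phi^\theta[-r]$. At a triple $(t,x,a)$, we use the notation of Section 3.1 with

$$\mu=\mathbb P_t^0(x,a),\qquad H=H^\theta:=f_t(x,a,\cdot)+V_{t+1}^\theta,\qquad\ell^\theta:=\ell(H^\theta).$$

**Theorem 3.3. (Policy gradient).** *Let Assumptions 2.1 and 2.2 hold. For every $\theta$, $r$ and $(t,x,a)$, the derivatives $D_\theta^+V_t^\theta(x)[r]$ and $D_\theta^+G_t^\theta(x,a)[r]$ exist and are finite. So do*

$$u(y):=D_\theta^+\underline V_{t+1}^\theta(y)[r]\qquad\text{and}\qquad\kappa:=D_\theta^+\ell^\theta[r].$$

*They satisfy $D_\theta^+V_T^\theta=0$ and*

$$D_\theta^+V_t^\theta(x)[r]=\langle b_t(x),r\rangle+\int D_\theta^+G_t^\theta(x,a)[r]\,\pi_t^\theta(x,da),\tag{8}$$

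$$D_\theta^+G_t^\theta(x,a)[r]=\min_{\gamma\in\Gamma^\star}\Big\{\int u(y)\,d\gamma-\kappa\,s(\gamma)\Big\}.\tag{9}$$

*For every dual maximizer $\lambda^\star$, we also have*

$$D_\theta^+G_t^\theta(x,a)[r]=\sup_{\eta\in I}\Big\{\int\min_{y\in Y^\star(z)}\big[u(y)+\eta\,c(z,y)\big]\,\mathbb P_t^0(x,a,dz)-\eta\,\varepsilon^q\Big\},\tag{10}$$

*where $I=\mathbb R$ if $\lambda^\star>\ell^\theta$ and $I=(\kappa,\infty)$ if $\lambda^\star=\ell^\theta$. Under (C), $\underline V_t^\theta=V_t^\theta$, and $x\mapsto D_\theta^+V_t^\theta(x)[r]$ is lsc.*

Let $\mathcal P_t^\star(x,a,\theta)$ be the possibly empty set of laws attaining $G_t^\theta(x,a)$.

**Corollary 3.4. (Envelope formula).** *Under (C), formula (1) holds, with the minimum attained, in each of the following cases.*

1. *$\mathcal X$ is compact.*
2. *For some $p\in[0,q)$, $g(x)\ge-C(1+|x|^p)$ and $f_l(x,a,y)\ge-C(1+|x|^p+|a|^p+|y|^p)$ for all $l$.*
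3. *Some dual maximizer at $(t,x,a)$ satisfies $\lambda^\star>\ell^\theta$.*

Both results are proved in Appendix B.4. By Remark 2.3, the first case removes lower hemicontinuity from Theorem 3.5 and Corollary 3.7 of [RAC] without adding any hypothesis.

The scalar $\eta$ in (10) is the first-order variation of the multiplier, as in the perturbation theory of convex programs (Bonnans and Shapiro, 2000). The dual bound of [RAC] is the expression in braces at $\eta=0$. In the three-state example of its Remark B.1, that expression is $\min(0,\eta-1)-\eta/2$. It equals $-1$ at $\eta=0$ and reaches the true derivative $-1/2$ at $\eta=1$.

The primal argument does not depend on a dual representation.

**Theorem 3.5. (General ambiguity sets).** *Let the rewards and policies be as in (C). Replace the balls by any correspondences $\mathcal P_t$ that are continuous for $W_q$, have nonempty $W_q$-compact values, and satisfy (2). Then (1) and (8) hold for all $\theta,r,t,x,a$.*

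This covers every ambiguity set for which [RAC] states its dynamic programming principle. The proof is in Appendix B.5.

### 3.3 The vector-gradient case

Let $\mathfrak S^\star(\theta)$ be the set of selectors with $\sigma_t(x,a)\in\mathcal P_t^\star(x,a,\theta)$ everywhere. For such a selector, put

$$U^\sigma=\mathbb E_{\mu_0}^{\pi^\theta,\sigma}\sum_{t\in\mathcal T}b_t(X_t).$$

This is the output of an exact vector-valued sensitivity critic that uses the kernels $\sigma$.

**Theorem 3.6. (Vector gradients).**

1. *$J$ is Fréchet differentiable outside a countable union of Lipschitz hypersurfaces.*
2. *Suppose that (1) holds at $\theta$ for all $t,x,a,r$. Then $D_\theta^+J(\theta)[r]=\min_{\sigma\in\mathfrak S^\star(\theta)}\langle U^\sigma,r\rangle$. Moreover, $J$ is differentiable at $\theta$ if and only if all the $U^\sigma$ coincide, and then they equal $\nabla J(\theta)$.*
3. *Suppose that (C) holds and $q>1$. If, at every $(t,x,a)$, the reference law has a Lebesgue density and some dual maximizer exceeds $\ell^\theta$, then $J$ is differentiable at $\theta$.*

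The proof is in Appendix B.6. In the compact setting, every selection of worst-case laws therefore returns the true gradient for almost every $\theta$, however many ties there are.

## 4 Examples

In Sections 4.1 and 4.2 we take $\varepsilon=1$, $A=\{-1,1\}$ and $\Theta=(-1,1)$. Unless stated otherwise, $\pi_t^\theta(x,\pm1)=(1\pm\theta)/2$, reference laws are $\delta_0$, and rewards are zero.

### 4.1 Compact examples with two periods

**Lower hemicontinuity can fail at every parameter.** Take $\mathcal X=[-1,1]$, $f_1=ax$ and $f_0=-xy$. Then $V_1^\theta(y)=\theta y$ and $V_0^\theta(x)=-|\theta-x|$. At time $0$, the worst-case law is $\delta_1$ for $x>\theta$ and $\delta_{-1}$ for $x<\theta$, while every law is worst-case at $x=\theta$. So lower hemicontinuity fails for each $\theta$. The limit $D_\theta^+V_0^\theta(\cdot)[1]$ is discontinuous, so the difference quotients do not converge uniformly either. Corollary 3.4 applies and gives the derivative $-|r|$ at $x=\theta$.

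**The lsc minorant is needed in Borel models.** Take $\mathcal X=[0,1]$ and $f_1=x+a\mathbf 1_{x>0}$. Then $V_1^\theta(y)=y+\theta\mathbf 1_{y>0}$ and $V_0^\theta=\min(\theta,0)$. At $\theta=0$, the only worst-case law at time $0$ is $\delta_0$, so (1) would give $0$. Formula (9) correctly differentiates $\underline V_1^\theta(0)=\min(\theta,0)$.

**Uniformity in Assumption 2.2 cannot be dropped.** Take $\mathcal X=[0,1]$ and $f_1=a$. The function $\phi(\theta)=\frac14\theta\sin\log|\theta|$, with $\phi(0)=0$, is Lipschitz. Choose smooth, equi-Lipschitz $p_n$ with $\phi\le p_n\le\phi+1/(4n)$. Let $\pi_1^\theta(1/n,\pm1)=(1\pm p_n(\theta))/2$, and use $p_1$ at all other states. This policy is smooth in $\theta$ at each state and has a bounded score. Yet $V_0^\theta=\inf_np_n(\theta)=\phi(\theta)$ has no one-sided derivative at $0$.

### 4.2 Critical growth

Beyond order $q$ the value itself can be infinite: on $\mathbb R$, $\mathsf G(-|\cdot|^p)=-\infty$ for $p>q$. The next result shows that the threshold $p<q$ in Corollary 3.4 is also sharp.

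**Proposition 4.1.** *For each $q\ge1$, there is a model satisfying Assumption 2.1 and (C) with the following properties. At $\theta=0$, all worst-case laws exist and are unique, $V_1^0\equiv0$, and $D_\theta^+V_1^0\equiv0$. Nevertheless, $G_0^\theta\equiv\min(\theta,0)$.*

*Proof.* Let $\mathcal X=\{0,1,2,\dots\}$, $T=3$, $\mathbb P_1^0(x,a)=\delta_{2x}$ and $f_0(x,a,y)=g(y)=\min(y,1)$. Put

$$f_1(x,a,y)=\begin{cases}0,&y=2x,\\1,&y=2x+1,\\1+y^q,&\text{otherwise},\end{cases}\qquad f_2(x,a,y)=\begin{cases}aj^q,&x=2j+1,\\0,&x\text{ even}.\end{cases}$$

The spaces are discrete, so the model is continuous. We have $V_2^\theta(2j+1)=\theta j^q$ and $V_2^\theta(2j)=0$. Both $\delta_{2x}$ and $\delta_{2x+1}$ lie in $\mathcal P_1(x,a)$, and $f_1+V_2^\theta\ge1$ at all other destinations. Hence

$$V_1^\theta(x)=\min(0,1+\theta x^q).$$

For each fixed $x$, this vanishes near $\theta=0$. At $\theta=0$ the unique worst-case laws at the three stages are $\delta_0$, $\delta_{2x}$ and $\delta_0$.

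Clearly $G_0^\theta=0$ for $\theta\ge0$. For $\theta<0$, the bound $f_0+V_1^\theta(y)\ge\theta y^q$ gives $G_0^\theta\ge\theta$. For large $n$, the admissible law $(1-n^{-q})\delta_0+n^{-q}\delta_n$ has value $\theta+2n^{-q}$. Thus $G_0^\theta=\theta$. ∎

Replacing $f_2$ by zero leaves $f_0$, $\mathbb P_0^0$, $V_1^0$ and $D_\theta^+V_1^0$ unchanged, but makes $G_0^\theta\equiv0$. No formula in these quantities alone can therefore be valid at order $q$. In the model above, (9) has $s(\gamma)=1$ and $\ell^\theta=\max(-\theta,0)$, and gives the correct value $\min(r,0)$.

### 4.3 A linear–quadratic control problem

Let $\mathcal X=\mathbb R^d$, $A=\mathbb R^m$ and $q=2$. Let $\mathbb P_t^0(x,a)$ be the law of $Mx+Na+Z$, where $\mathbb E|Z|^2<\infty$. Take $f_t=-x^\top Qx-a^\top Ra$ and $g=-x^\top Q_Tx$, with positive definite matrices. The policies are

$$\pi_t^\theta(x)=\mathcal N(K_tx+k_t,\tau_t^2I),\qquad\theta=(K_t,k_t,\tau_t)_{t\in\mathcal T},\quad\tau_t>0.$$

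The score in $K_t$ grows with $|x|$, so Remark 2.3 does not apply. We instead construct the concave expansion directly. Let $b_t=\int G_t^\theta\,\nabla_\theta\log\pi_t^\theta\,d\pi_t^\theta$, and define

$$\Sigma_T=Q_T,\qquad\Sigma_t=Q+K_t^\top RK_t+(M+NK_t)^\top\Sigma_{t+1}(M+NK_t).$$

**Proposition 4.2.** *In this model, (8)–(10) hold with $\underline V=V$ and $\ell^\theta=\lambda_{\max}(\Sigma_{t+1})$. If $Z$ is not concentrated on an affine hyperplane, then (1) holds. If $Z$ has a density, then $J$ is differentiable at every $\theta$, and $\nabla J(\theta)=U^\sigma$ for the unique worst-case selector $\sigma$.*

The proof is in Appendix B.7.

## 5 Conclusion and future work

Robust policy derivatives need no regularity of the adversary's response. In continuous models, the envelope over worst-case laws is exact below the critical growth order. At the critical order, one further scalar at each state–action pair suffices: the derivative of the tail rate.

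These results concern exact evaluation and do not bound the error of a sampled critic. On unbounded spaces, we verified the hypotheses for smooth networks with bounded inputs, and treated affine policies in linear–quadratic models. Networks with unbounded inputs or nonsmooth activations remain to be studied.

## A Background results

The first fact is the basic monotone case of Γ-convergence (Dal Maso, 1993).

**Lemma A.1. (Monotone minima).** *Let $\Psi_h$, $0<h\le h_0$, be real-valued lsc functions on a nonempty metric space, increasing to $\Psi$ as $h\downarrow0$. If $\Psi_{h_0}$ has compact sublevel sets, then $\min\Psi_h\uparrow\min\Psi\in\mathbb R\cup\{+\infty\}$.*

*Proof.* Let $L=\sup_h\min\Psi_h$, so that $L\le\inf\Psi$. If $L<\infty$, the sets $\{\Psi_h\le L\}$ are nonempty, compact and nested. Any point of their intersection satisfies $\Psi\le L$. ∎

**Theorem A.2. (Jankov–von Neumann;** Bertsekas and Shreve, 1978, Proposition 7.49**).** *Let $E$ and $E'$ be Polish spaces, and let $S\subset E\times E'$ be Borel with all sections $S_e$ nonempty. Then there is a universally measurable map $\sigma$ with $\sigma(e)\in S_e$ for all $e$.*

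## B Proofs of the main results

### B.1 Proof of Proposition 3.1

Write $\ell=\ell(H)$, and let $\phi_\lambda(z)$ be the inner infimum in (4). Since $c$ is continuous, replacing $\underline H$ by $H$ does not change it. If the points $(y_n,H(y_n))$ are dense in the graph of $H$, then

$$\phi_\lambda(z)=\inf_n\{H(y_n)+\lambda c(z,y_n)\}.$$

Thus $\phi_\lambda$ is Borel. Also $\phi_\lambda\le H$, so $F$ is well defined in $[-\infty,\infty)$.

*Step 1: the domain of $F$.* For $\ell'>\ell$ we have $\underline H(y)\ge-\ell'|y|^q-C$. For $\tau\in(0,1)$ we have $c(z,y)\ge\tau|y|^q-C_\tau|z|^q$. Hence, for each $\lambda>\ell$, there are $\delta>0$ and $C$ such that

$$\underline H(y)+\lambda c(z,y)\ge\delta|y|^q-C(1+|z|^q),\qquad y\in\mathcal X,\ z\in\mathbb R^d.\tag{11}$$

So $F(H,\lambda)$ is finite. If $0\le\lambda<\ell$, a sequence realizing the limit superior in the definition of $\ell$ shows that $\phi_\lambda\equiv-\infty$.

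*Step 2: duality.* If $F(H,\lambda)$ is finite and $\gamma\in\Gamma$, then

$$\Phi(H,\gamma)-F(H,\lambda)=\int\big[\underline H(y)+\lambda c(z,y)-\phi_\lambda(z)\big]d\gamma+(\lambda-\ell)s(\gamma),\tag{12}$$

and both terms on the right are nonnegative. The second marginals of $\Gamma$ form the ball, and $\Phi(H,\gamma)\le\int H(y)\,d\gamma$. Therefore $\sup F\le\inf\Phi\le\mathsf G(H)$.

For the converse we follow the argument of Zhang et al. (2025). Let $\psi(\alpha)$ be the infimum of $\int H(y)\,d\gamma$ over laws $\gamma$ with first marginal $\mu$ and cost at most $\alpha$. This function is finite, convex and nonincreasing on $[0,\infty)$, and $\psi(\rho)=\mathsf G(H)$. Let $-\lambda\le0$ be a subgradient at $\rho>0$. Every such $\gamma$ of finite cost then satisfies

$$\int(H(y)+\lambda c(z,y))\,d\gamma-\lambda\rho\ge\mathsf G(H).$$

Apply this to the plan sending $z$ to the first minimizer of $H(y)+\lambda c(z,y)$ among $y_1,\dots,y_n$. Letting $n\to\infty$, monotone convergence gives $F(H,\lambda)\ge\mathsf G(H)$. The three values therefore agree, the dual maximum is attained, and (12) yields (5).

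*Step 3: primal attainment.* The set $\Gamma$ is tight because its $q$-th moments are bounded. It is weakly closed because $c$ is continuous and nonnegative. For $\lambda>\ell$, adding $C(1+|z|^q)$ to the left side of (11) gives a nonnegative lsc function, and the added term has a constant integral on $\Gamma$. So $\gamma\mapsto\int(\underline H+\lambda c)\,d\gamma$ is lsc. As $\lambda\downarrow\ell$, these functions converge uniformly on $\Gamma$ to $\Phi(H,\cdot)+\ell\rho$. Hence $\Phi(H,\cdot)$ is lsc and attains its minimum. ∎

### B.2 Proof of Theorem 2.4

Monotonicity and concavity follow from the definition. The growth and Lipschitz bounds follow from (2). Let $(y_n,V(y_n))$ be dense in the graph of $V$. The function $F(H,\lambda)+\lambda\rho$ is nondecreasing in $\lambda$, so rational multipliers suffice in Proposition 3.1. By continuity of $f_t(x,a,\cdot)$,

$$\mathcal G_tV(x,a)=\sup_{\lambda\in\mathbb Q_+}\Big\{\int\inf_n\big[f_t(x,a,y_n)+V(y_n)+\lambda c(z,y_n)\big]\mathbb P_t^0(x,a,dz)-\lambda\rho\Big\}.$$

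Thus $\mathcal G_tV$ is Borel.

In a continuous model, let $(x_n,a_n)\to(x,a)$. By (2), replacing $f_t(x_n,a_n,\cdot)$ by $f_t(x,a,\cdot)$ changes $\mathcal G_tV(x_n,a_n)$ by $o(1)$. Put $\delta_n=W_q(\mathbb P_t^0(x_n,a_n),\mathbb P_t^0(x,a))\to0$. By the triangle inequality, the resulting value lies for large $n$ between $\psi((\varepsilon+\delta_n)^q)$ and $\psi((\varepsilon-\delta_n)^q)$, where $\psi$ is the function of Appendix B.1 at $(x,a)$. Since $\psi$ is convex, it is continuous at $\rho$. Hence $\mathcal G_tV$ is continuous.

Finally, define $V_l$ and $G_l$ by (3). For any selector $\sigma$, telescoping shows that its expected reward from $(t,x)$ equals

$$V_t(x)+\mathbb E_{t,x}^{\pi^\theta,\sigma}\sum_{l=t}^{T-1}\Big[\int\big(f_l(X_l,a_l,\cdot)+V_{l+1}\big)\,d\sigma_l(X_l,a_l)-G_l(X_l,a_l)\Big].$$

All terms are integrable by the moment bounds, and every bracket is nonnegative. For $\delta>0$, the triples $(x,a,\mathbb P)$ with $\mathbb P\in\mathcal P_l(x,a)$ and bracket at most $\delta$ form a Borel set with nonempty sections. Theorem A.2 then gives a selector with reward at most $V_t(x)+T\delta$. ∎

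The only property of the policy used here is that $\pi_t^\theta$ maps $\mathcal B_q$ into $\mathcal B_q$. Under (C), this follows by applying $\pi_t^\theta$ to the weight function.

### B.3 Proof of Proposition 3.2

We work in $\mathcal B_q$ under (B) and in $\mathcal C_q$ under (C). By Theorem 2.4, all functions below belong to these spaces. Each $\pi_t^\theta$ is a positive operator that maps the weight into the space, so it is bounded. For any nonzero $v_n\to0$, the operators $(\pi_t^{\theta+v_n}-\pi_t^\theta)/|v_n|$ are pointwise bounded by Assumption 2.2. The uniform boundedness principle gives

$$\|\pi_t^{\theta+v}-\pi_t^\theta\|_{\mathrm{op}}=O(|v|).\tag{13}$$

We use backward induction, the case $t=T$ being trivial. Concavity passes from $t+1$ to $t$ because $\mathcal G_t$ is monotone and concave, and $\pi_t^\theta$ is positive and linear. The first bound in (7) passes because both operators are Lipschitz.

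Put $\widehat G_t^v=\mathcal G_t\widehat V_{t+1}^v$. The induction hypothesis gives $\|G_t^{\theta+v}-\widehat G_t^v\|=o(|v|)$ and $\|G_t^{\theta+v}-G_t^\theta\|=O(|v|)$. Now

$$\begin{aligned}V_t^{\theta+v}-\widehat V_t^v={}&\pi_t^\theta(G_t^{\theta+v}-\widehat G_t^v)+(\pi_t^{\theta+v}-\pi_t^\theta)(G_t^{\theta+v}-G_t^\theta)\\&+\big[(\pi_t^{\theta+v}-\pi_t^\theta)G_t^\theta-\langle b_t,v\rangle\big].\end{aligned}$$

The first term is $o(|v|)$. The second is $O(|v|^2)$ by (13). The third is $o(|v|)$ by Assumption 2.2, applied to the fixed function $G_t^\theta$. ∎

### B.4 Proof of Theorem 3.3 and Corollary 3.4

Fix $(t,x,a)$ and $r$. For $h\ge0$, set

$$H_h=f_t(x,a,\cdot)+\widehat V_{t+1}^{hr},\qquad\ell_h=\ell(H_h).$$

Steps 1–3 use only the concavity of $\widehat V$ and (7).

*Step 1: monotone quotients.* For every $y$, the function

$$h\mapsto\underline H_h(y)=\lim_{\delta\downarrow0}\ \inf_{y'\in\mathcal X,\ |y'-y|<\delta}H_h(y')$$

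is a limit of concave functions, hence concave. The function $h\mapsto\ell_h$ is convex, because it is a limit superior of convex functions. The maps $H\mapsto\underline H$ and $H\mapsto\ell(H)$ are $1$-Lipschitz on $\mathcal B_q$; for the first, this uses continuity of the weight. So, as $h\downarrow0$,

$$u_h:=\frac{\underline H_h-\underline H_0}{h}\uparrow u,\qquad\kappa_h:=\frac{\ell_h-\ell_0}{h}\downarrow\kappa,\qquad\sup_{h>0}\big(\|u_h\|+|\kappa_h|\big)<\infty.$$

By (7), $\|H^{\theta+hr}-H_h\|=o(h)$. Also $\underline H^{\theta'}=f_t(x,a,\cdot)+\underline V_{t+1}^{\theta'}$ for every $\theta'$. The limits $u$ and $\kappa$ are therefore the derivatives named in the theorem. Since $\mathsf G$ is Lipschitz, $G_t^{\theta+hr}(x,a)=\mathsf G(H_h)+o(h)$. It remains to find the limit of

$$\Delta_h:=\frac{\mathsf G(H_h)-\mathsf G(H_0)}{h}.$$

*Step 2: the primal formula.* By Proposition 3.1, $\Delta_h=\min_\Gamma\Psi_h$, where

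$$\Psi_h(\gamma):=\frac{\Phi(H_h,\gamma)-\mathsf G(H_0)}{h}=\int u_h\,d\gamma-\kappa_hs(\gamma)+\frac{\Phi(H_0,\gamma)-\mathsf G(H_0)}{h}.$$

The first expression shows that $\Psi_h$ is lsc. The second shows that it increases as $h\downarrow0$, since $s(\gamma)\ge0$ and the last numerator is nonnegative. Its limit is $\int u\,d\gamma-\kappa s(\gamma)$ on $\Gamma^\star$ and $+\infty$ elsewhere. As $\Gamma$ is compact, Lemma A.1 shows that $\Delta_h$ increases to the right side of (9), which is finite.

*Step 3: the dual formula.* The function $(h,\lambda)\mapsto F(H_h,\lambda)$ is jointly concave on $[0,\infty)\times\mathbb R$ and finite at $(0,\lambda^\star)$. Hence

$$L_h(\eta):=\frac{F(H_h,\lambda^\star+h\eta)-F(H_0,\lambda^\star)}{h}$$

is concave in $\eta$ and increases, as $h\downarrow0$, to a concave function $L(\eta)$. Duality gives $\Delta_h=\sup_\eta L_h(\eta)$. Interchanging the two suprema,

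$$D_\theta^+G_t^\theta(x,a)[r]=\sup_{\eta\in\mathbb R}L(\eta).\tag{14}$$

Let $\eta\in I$. There is $h_0>0$ such that $\lambda^\star+h\eta>\ell_h$ for $0<h\le h_0$. If $\lambda^\star>\ell_0$, this follows from $\ell_h\to\ell_0$. Otherwise it follows from $\kappa_h\downarrow\kappa<\eta$.

Put $\phi(z)=\inf_y\{\underline H_0(y)+\lambda^\star c(z,y)\}$, which is finite for $\mu$-a.e. $z$. For such a $z$, consider the function of $y$ given by

$$\frac{\underline H_h(y)+(\lambda^\star+h\eta)c(z,y)-\phi(z)}{h}=u_h(y)+\eta c(z,y)+\frac{\underline H_0(y)+\lambda^\star c(z,y)-\phi(z)}{h}.$$

By (11) applied to $H_h$, the left side is lsc with compact sublevel sets. As $h\downarrow0$, the right side increases to $u+\eta c(z,\cdot)$ on $Y^\star(z)$ and to $+\infty$ elsewhere. By Lemma A.1, its minimum increases to $\min_{Y^\star(z)}[u+\eta c(z,\cdot)]$. At $h=h_0$ the minimum is $\mu$-integrable, because both values of $F$ in $L_{h_0}(\eta)$ are finite. Monotone convergence identifies $L(\eta)$ with the expression in braces in (10). In particular, $L$ is finite on $I$.

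It remains to discard $\eta\le\kappa$ from (14) when $\lambda^\star=\ell_0$. If $\eta<\kappa$, then $\lambda^\star+h\eta<\ell_h$ for all $h>0$, so $L(\eta)=-\infty$. At the endpoint, concavity gives

$$L(\kappa+\delta)\ge(1-\delta)L(\kappa)+\delta L(\kappa+1),\qquad0<\delta<1,$$

and so $L(\kappa)\le\sup_IL$. This proves (10).

*Step 4: the recursion.* By concavity and (7), $D_\theta^+V_t^\theta[r]$ exists and is the increasing limit of

$$\frac{\widehat V_t^{hr}-V_t^\theta}{h}=\langle b_t,r\rangle+\pi_t^\theta\,\frac{\mathcal G_t\widehat V_{t+1}^{hr}-G_t^\theta}{h}.$$

Both quotients are bounded in $\mathcal B_q$, so their limits belong to $\mathcal B_q$. Dominated convergence gives (8). Under (C), the value functions and these quotients are continuous. Hence $\underline V=V$, and $D_\theta^+V_t^\theta[r]$ is lsc. This proves Theorem 3.3.

*Step 5: the corollary.* In case 1, $\ell^{\theta'}=0$ for all $\theta'$. The same holds in case 2. Indeed, Jensen's inequality, the moment bounds and backward induction give $V_l^{\theta'}(x)\ge-C_{\theta'}(1+|x|^p)$. In both cases $\kappa=0$. In case 3, (5) gives $s(\gamma)=0$ on $\Gamma^\star$.

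In all three cases, the term $\kappa s(\gamma)$ vanishes on $\Gamma^\star$, and $\Phi(H^\theta,\gamma)=\int H^\theta\,d\gamma$ there. So the second marginals of $\Gamma^\star$ are worst-case laws. Conversely, if $\gamma\in\Gamma$ has a worst-case law as its second marginal, then $\Phi(H^\theta,\gamma)\le G_t^\theta(x,a)$, and so $\gamma\in\Gamma^\star$. Thus (9) reduces to (1). ∎

### B.5 Proof of Theorem 3.5

For $V\in\mathcal C_q$, the map $(x,a,\mathbb P)\mapsto\int(f_t(x,a,\cdot)+V)\,d\mathbb P$ is continuous. By Berge's theorem, its minimum over a continuous, nonempty, compact-valued correspondence is continuous. Thus $\mathcal G_t$ maps $\mathcal C_q$ into $\mathcal C_q$. It is monotone and concave, and it is Lipschitz by (2). The proofs of (3) and Proposition 3.2 apply unchanged.

With $H_h$ as in Appendix B.4, the continuous functions

$$\mathbb P\mapsto\frac1h\Big(\int H_h\,d\mathbb P-G_t^\theta(x,a)\Big)$$

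increase on the compact set $\mathcal P_t(x,a)$ as $h\downarrow0$. Their limit is $\int D_\theta^+V_{t+1}^\theta[r]\,d\mathbb P$ on $\mathcal P_t^\star(x,a,\theta)$ and $+\infty$ elsewhere. Lemma A.1 and (7) give (1), and Step 4 above gives (8). ∎

### B.6 Proof of Theorem 3.6

By (7), $J(\theta+v)=\widehat J(v)+o(|v|)$, where $\widehat J(v)=\int\widehat V_0^v\,d\mu_0$ is finite and concave. So $J$ is differentiable at $\theta$ if and only if $\widehat J$ has a single supergradient at $0$. This in turn holds if and only if $D_\theta^+J(\theta)[\cdot]$ is linear.

*Part 1.* We adapt the cone argument used for singular sets of convex functions; see Alberti et al. (1992). If $J$ is not differentiable at $\theta$, approximate two distinct supergradients of $\widehat J$ by rational vectors. This gives rational $p\ne p'$ and an integer $n\ge1$ such that

$$J(\theta+v)\le J(\theta)+\min(\langle p,v\rangle,\langle p',v\rangle)+\tfrac14|p-p'||v|\quad\text{whenever }|v|\le1/n,\ \theta+v\in\Theta.$$

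Let $E_{p,p',n}$ be the set of all $\theta$ with this property. If $\theta$ and $\theta+v$ both belong to it and $|v|\le1/n$, adding their two inequalities gives

$$|\langle p-p',v\rangle|\le\tfrac12|p-p'||v|.$$

Each subset of $E_{p,p',n}$ of diameter at most $1/n$ therefore lies in a Lipschitz graph over $(p-p')^\perp$. Countably many such subsets cover all points of nondifferentiability.

*Part 2.* Let $\sigma\in\mathfrak S^\star(\theta)$. By (1),

$$D_\theta^+G_t^\theta(x,a)[r]\le\int D_\theta^+V_{t+1}^\theta[r]\,d\sigma_t(x,a).$$

Iterating (8) gives $D_\theta^+J(\theta)[r]\le\langle U^\sigma,r\rangle$. This half is the familiar envelope inequality (Milgrom and Segal, 2002).

For the reverse inequality, consider the triples $(x,a,\mathbb P)$ such that $\mathbb P$ is worst-case and attains the minimum in (1). They form a Borel set with nonempty sections. Theorem A.2 gives a selector for which every inequality above is an equality. Finally, a minimum of linear functions is linear exactly when they all coincide.

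*Part 3.* We use the uniqueness argument of Gangbo and McCann (1996). For $z\in\mathbb R^d$, let

$$\phi(z)=\min_{y\in\mathcal X}\{H^\theta(y)+\lambda^\star|z-y|^q\}.$$

By (11), the minimizers stay bounded when $z$ does. So $\phi$ is locally Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, every minimizer $y$ satisfies $\nabla\phi(z)=\lambda^\star\nabla_z|z-y|^q$. This determines $y$, since $q>1$ and $\lambda^\star>0$. As $\mu$ has a density, (5) shows that $\Gamma^\star$ is a singleton. By Corollary 3.4 and its proof, (1) holds and the worst-case law is unique. Part 2 now applies. ∎

### B.7 Proof of Proposition 4.2

Theorem 2.4 applies, since $\pi_t^\theta$ maps $\mathcal B_2$ into $\mathcal B_2$.

*Step 1: structure of the value.* We claim that

$$V_t^\theta(x)=-x^\top\Sigma_t(\theta)x+\inf_{p\in\mathcal Q_t}p(\theta,x),\tag{15}$$

where $\mathcal Q_t$ is a nonempty family of polynomials in $(\theta,x)$, affine in $x$, with uniformly bounded degrees and coefficients. Any such family can be replaced by a countable dense subfamily. At $t=T$, take $\mathcal Q_T=\{0\}$.

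Suppose that $\mathcal Q_{t+1}=\{p_n\}$, and put $z=Mx+Na$. The ambiguity set is the translate by $z$ of the ball around the law of $Z$. Therefore

$$G_t^\theta(x,a)=f_t-z^\top\Sigma_{t+1}z+\inf_{\nu,\,n(\cdot)}\int\big[p_{n(w)}(\theta,z+w)-2z^\top\Sigma_{t+1}w-w^\top\Sigma_{t+1}w\big]\nu(dw).$$

Here $\nu$ ranges over that ball and $n(\cdot)$ over Borel index maps. The infimum over $n$ passes outside the integral because one may choose the first $\delta$-optimal index at each $w$. The laws $\nu$ have bounded second moments. So the integrals are polynomials in $(\theta,x,a)$, affine in $(x,a)$, with bounded degrees and coefficients.

Substitute $a=K_tx+k_t+\tau_t\xi$, with $\xi$ standard Gaussian, and make the same interchange in the expectation over $\xi$. The part that is quadratic in $x$ is $-x^\top\Sigma_tx$. This proves (15). In particular, $V_t^\theta$ is continuous and $\ell^\theta=\lambda_{\max}(\Sigma_{t+1})>0$.

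*Step 2: the formulas.* Put $\tilde p=p-x^\top\Sigma_t(\theta)x$. In place of (6), define

$$\widehat V_t^v(x)=\inf_{p\in\mathcal Q_t}\big\{\tilde p(\theta,x)+\langle\nabla_\theta\tilde p(\theta,x),v\rangle\big\}.$$

This is concave in $v$. Locally in $\theta$, the first two $\theta$-derivatives of $\tilde p$ are bounded by $C(1+|x|^2)$, uniformly in $p$. Taylor's formula gives (7). Steps 1–3 of Appendix B.4 then give (9) and (10).

For fixed $x$, the policy density is differentiable in $\theta$ as an element of $L^1((1+|a|^2)da)$. For small $h$, the difference quotients of $G_t^\theta(x,a)$ are bounded by $C(1+|x|^2+|a|^2)$. The product rule and dominated convergence give (8), which also shows that the components of $b_t$ belong to $\mathcal B_2$.

*Step 3: no budget escapes.* Let $e$ be a unit eigenvector of $\Sigma_{t+1}$ for the eigenvalue $\ell=\ell^\theta$. By (15), there are $\alpha$ and $\beta$ with $H^\theta(y)\le\alpha+\langle\beta,y\rangle-y^\top\Sigma_{t+1}y$. For $\zeta\in\mathbb R$ and $z\in\mathbb R^d$,

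$$H^\theta(\zeta e)+\ell|z-\zeta e|^2\le\alpha+\ell|z|^2+\zeta\langle\beta-2\ell z,e\rangle.$$

The infimum over $\zeta$ is $-\infty$ unless $z$ lies in one fixed affine hyperplane. If $Z$ is not concentrated on a hyperplane, it follows that $F(H^\theta,\ell)=-\infty$, and hence $\lambda^\star>\ell$. Step 5 of Appendix B.4 then gives (1).

If $Z$ has a density, the proofs of parts 2 and 3 in Appendix B.6 apply without change. They give uniqueness of the worst-case selector, differentiability of $J$, and $\nabla J(\theta)=U^\sigma$. ∎
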